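# Competitive Online Routing with Few Terminal Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online routing of splittable demands in a directed network, where every demand belongs to one of $k$ source-destination pairs that are known in advance. We determine how the best competitive ratio grows with $k$ when the size of the network and the number of demands are unrestricted. For minimizing congestion, the ratio lies between $\sqrt{k/2}-\frac14$ and $\sqrt k$. For load dependent prices that are polynomials of degree at most $r-1$ with nonnegative coefficients, its $r$-th root is $\Theta(\min\{r,\sqrt k\})$, compared with $\Theta(\min\{r,k\})$ for the greedy algorithm. The upper bounds are achieved by deterministic algorithms. The lower bounds are our main result. They hold for randomized algorithms on acyclic networks, and they replace the logarithmic dependence on $k$ of the classical constructions by a square root.

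## 1. Introduction

In online multicommodity routing, demands appear one at a time, and each must be sent through a network before the next one is seen. A demand may be divided among several paths, but its flow cannot be changed later. The resulting loads are compared with those of an optimal offline routing.

Harks, Heinz, and Pfetsch [10] introduced a version with load dependent prices, the ONLINEMCRP, to model a market for network capacity. They analyzed the greedy algorithm SEQ and obtained, for affine prices, a guarantee that does not depend on the size of the network. They also showed that no deterministic algorithm has a bounded competitive ratio when the degree of the prices may grow. This led them to study traffic with a single source and destination, and to ask about further structural restrictions.

We study the restriction that lies between a single pair and arbitrary traffic: all demands belong to $k$ known *terminal pairs*. This is the position of a provider who knows which sites its customers connect, but not when or how much they will send. We ask how much this knowledge is worth. Besides polynomial prices, we treat their limiting case, the minimization of congestion.

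Without a restriction on the pairs, both objectives are well understood. For prices of degree $r-1$, greedy routing is $r^r$-competitive; see Farzad, Olver, and Vetta [7] and Gupta, Krishnaswamy, and Pruhs [8]. The growth rate $\Theta(r)^r$ goes back to work on load balancing by Awerbuch et al. [2]. For $r=2$ the value 4 is optimal (Borst and Kashaev [5]), and recent bounds for unsplittable demands are due to Li, Li, and Nagarajan [13]. For congestion in directed networks with $n$ nodes, the ratio is $\Theta(\log n)$, by Aspnes et al. [1] and Azar, Naor, and Rom [4]. These lower bounds rest on nested sets of machines and need a separate source for every set that might be requested. With $k$ known pairs they force congestion of order $\log k$ only.

Guarantees that depend only on the number of terminals were studied systematically by Moitra [14]. In *undirected* networks, congestion ratio $O(\log k)$ can be achieved even by an oblivious routing, which fixes a flow for every pair in advance; see Englert et al. [6]. In directed networks, Hajiaghayi et al. [9] gave an oblivious routing with ratio $O(\sqrt k\,n^{1/4}\log n)$, and Azar et al. [3] showed that oblivious routings can lose a factor $\Omega(\sqrt k)$. The network in [3] has size polynomial in $k$, so an online algorithm achieves $O(\log k)$ on it. These results leave open whether online algorithms achieve $O(\log k)$ on all directed networks.

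We show that they do not, and we determine the correct order. Let $\rho_\infty(k)$ be the best competitive ratio for congestion, with splittable demands on directed networks with at most $k$ known pairs. Let $\rho_r(k)$ be the corresponding ratio for polynomial prices of degree at most $r-1$ with nonnegative coefficients. We prove that

$$\sqrt{k/2}-\tfrac14\;\le\;\rho_\infty(k)\;\le\;\sqrt k \tag{1}$$

and, for every integer $r\ge2$,

$$\tfrac1{12}\min\{r,\sqrt k\}\;\le\;\rho_r(k)^{1/r}\;\le\;\min\{r,4\sqrt k\}. \tag{2}$$

The upper bounds use deterministic algorithms. The lower bounds hold for randomized algorithms on acyclic networks. For SEQ, the $r$-th root of the competitive ratio is $\Theta(\min\{r,k\})$, so SEQ is far from optimal when $k$ is large and $r\ge k$.

The main step is Theorem 4.2. It constructs a network in which one terminal pair is forced to carry out exponentially many jobs of a load balancing instance. Connecting these jobs in series does not suffice, because flow can change to the route of another pair and skip the job that matters. We start from a product construction with separate coordinates for each pair, an idea that Saks, Samorodnitsky, and Zosin [15] used for directed multicuts. We then order the pairs and arrange that, from the viewpoint of any one pair, routes of earlier pairs only lead backwards, while shortcuts along routes of later pairs have negligible capacity.

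Section 2 describes the problem. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 transfers the lower bounds to unsplittable routings, and Section 6 lists open questions.

## 2. Problem Description

We are given a directed network $D=(V,A)$ and terminal pairs $(s_i,t_i)$ for $i\in[k]:=\{1,\dots,k\}$, where $t_i\ne s_i$ is reachable from $s_i$. A sequence $\sigma$ of commodities $\ell=1,\dots,K$ is revealed online. Commodity $\ell$ names a pair $i_\ell\in[k]$ and a demand $d_\ell>0$. A pair may be named any number of times. The algorithm must answer with a flow $f^\ell\in\mathbb R_+^A$ of value $d_\ell$ from $s_{i_\ell}$ to $t_{i_\ell}$. It knows the network, the pairs, and the objective, but neither $K$ nor the future commodities.

We write $F^\ell=f^1+\dots+f^\ell$ for the *load* after $\ell$ commodities and $F=F^K$ for the final load. For a set $E$ of arcs, $f(E)=\sum_{a\in E}f_a$.

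The first objective is the cost of [10]. Each arc has a price function $p_a$, and the payments of all commodities add up to

$$C(F)=\sum_{a\in A}\int_0^{F_a}p_a(z)\,dz .$$

For an integer $r\ge2$, the prices have *order $r$* if every $p_a$ is a polynomial of degree at most $r-1$ with nonnegative coefficients. The zero polynomial is allowed. The algorithm SEQ chooses $f^\ell$ so as to minimize $C(F^{\ell-1}+f^\ell)$.

The second objective is the *congestion* $\max_aF_a/u_a$ with respect to capacities $u_a>0$.

For either objective, $\mathrm{OPT}(\sigma)$ denotes the optimal offline value. An algorithm is *$c$-competitive* if $\mathbb E[\mathrm{ALG}(\sigma)]\le c\cdot\mathrm{OPT}(\sigma)$ for every fixed $\sigma$, where the expectation is over its random choices. Its competitive ratio is the infimum of all $c\ge1$ for which this holds on all networks under consideration.

For prices of order $r$, the function $C$ is convex and nondecreasing. Writing $p(F)=(p_a(F_a))_{a\in A}$ for its gradient, we have

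$$C(\lambda F)\le\lambda^rC(F)\quad(\lambda\ge1),\qquad\qquad\langle p(F),F\rangle\le r\,C(F). \tag{3}$$

We also need the following standard fact, which appears for instance in [13].

**Lemma 2.1.** *For prices of order $r$ and $F,G\in\mathbb R_+^A$, we have $C(F+G)^{1/r}\le C(F)^{1/r}+C(G)^{1/r}$.*

*Proof.* For $0<\theta<1$, convexity and (3) give

$$C(F+G)\le\theta\,C\Big(\frac F\theta\Big)+(1-\theta)\,C\Big(\frac G{1-\theta}\Big)\le\theta^{1-r}C(F)+(1-\theta)^{1-r}C(G).$$

The infimum of the right hand side over $\theta$ is $(C(F)^{1/r}+C(G)^{1/r})^r$. $\square$

**Remark 2.2.** SEQ need not be optimal even for $k=1$. Consider the Braess network, with price $z$ on $(s,v)$ and $(w,t)$, price 1 on $(s,w)$ and $(v,t)$, and price 0 on $(v,w)$. Release two unit demands from $s$ to $t$. SEQ sends the first along $(s,v,w,t)$ and divides the second equally between the other two paths, at total cost $13/4$. Sending one unit along each of these two paths costs 3. Thus Theorem 3.8 in the report version of [10] needs a restriction on the network. The journal version states it for parallel arcs.

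## 3. Competitive Analysis of SEQ and QUOTA

We first determine how the greedy algorithm depends on $k$. We then give an algorithm that makes use of knowing the pairs.

### 3.1. The Greedy Algorithm

The bound $r^r$ in the next proposition is known [7, 8]. We include its short proof.

**Proposition 3.1.** *Let $c$ be the competitive ratio of SEQ for at most $k$ pairs and prices of order $r$. Then*

$$\tfrac14\min\{r,k\}\le c^{1/r}\le\min\{r,k+1\}.$$

*Proof.* Let $y_i$ be the total demand of pair $i$. Let $x=\sum_ix^i$ be an optimal load, where $x^i$ is an $s_i$-$t_i$ flow of value $y_i$. Put $\theta_\ell=d_\ell/y_{i_\ell}$. Then $\theta_\ell x^{i_\ell}$ is feasible for commodity $\ell$, these flows add up to $x$, and $\sum_\ell\theta_\ell\le k$.

By convexity, the optimality condition for $f^\ell$, and monotonicity of the prices,

$$C(F^\ell)-C(F^{\ell-1})\le\langle p(F^\ell),f^\ell\rangle\le\langle p(F^\ell),\theta_\ell x^{i_\ell}\rangle\le\langle p(F),\theta_\ell x^{i_\ell}\rangle .$$

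Summing over $\ell$, and then using convexity and (3), we obtain

$$rC(F)\le\langle p(F),rx\rangle\le C(rx)-C(F)+\langle p(F),F\rangle\le r^rC(x)+(r-1)C(F).$$

Hence $C(F)\le r^rC(x)$.

For the second upper bound we may now assume $C(x)>0$, and we scale the prices so that $C(x)=1$. Suppose that $C(F^{\ell-1})\le\alpha^r$ for some $\alpha\ge1$, and put $\alpha'=\alpha+\theta_\ell$. The greedy choice, convexity, and (3) yield

$$C(F^\ell)\le C(F^{\ell-1}+\theta_\ell x)\le\frac{\alpha}{\alpha'}\,C\Big(\frac{\alpha'}{\alpha}F^{\ell-1}\Big)+\frac{\theta_\ell}{\alpha'}\,C(\alpha'x)\le(\alpha')^r .$$

Starting from $\alpha=1$, induction gives $C(F)\le(k+1)^r$.

For the lower bound, let $K=\min\{r,k\}$. Take nodes $v_1,\dots,v_{2^K}$ and arcs $(v_j,t)$ with price $rz^{r-1}$. Join $s_\ell$ to the first $2^{K-\ell+1}$ of these nodes by arcs of price zero. Commodity $\ell$ has demand $2^{K-\ell}$ from $s_\ell$ to $t$. By strict convexity, SEQ spreads every commodity evenly, so $(v_1,t)$ receives load $K/2$. Offline, commodity $\ell$ can send one unit through each $v_j$ with $2^{K-\ell}<j\le2^{K-\ell+1}$. This costs less than $2^K\le2^r$ in total, and so $c\ge(K/4)^r$. $\square$

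### 3.2. Routing with Quotas

We call a function $\|\cdot\|:\mathbb R_+^A\to\mathbb R_+$ a *gauge* if it is nondecreasing, positively homogeneous, and subadditive. Every gauge is continuous. Congestion is a gauge, and so is $C^{1/r}$ if all prices are multiples of $z^{r-1}$.

Fix a gauge. For $y\in\mathbb R_+^k$, let $\Phi(y)$ be the least gauge of a load that routes $y_i$ units for every pair $i$. Then $\Phi$ is a gauge on $\mathbb R_+^k$. Let $g^i$ be a unit $s_i$-$t_i$ flow of least gauge. By monotonicity,

$$y_i\,\|g^i\|\le\Phi(y)\qquad\text{for all }y\in\mathbb R^k_+. \tag{4}$$

A pair with $\|g^i\|=0$ can always be routed along $g^i$ without increasing the objective, and deleting its demands does not increase the optimum. We therefore assume that $\|g^i\|>0$ for all $i$.

The set $\{y:\Phi(y)\le1\}$ is then compact and convex, and it contains a positive vector. Let $\bar y$ maximize $\sum_i\ln y_i$ over this set. This is the proportionally fair allocation of Kelly, Maulloo, and Tan [12]. The first order optimality condition and homogeneity give

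$$\sum_{i=1}^k\frac{y_i}{\bar y_i}\le k\,\Phi(y)\qquad\text{for all }y\in\mathbb R_+^k. \tag{5}$$

Choose unit $s_i$-$t_i$ flows $\bar g^i$ with $\|\sum_i\bar y_i\bar g^i\|\le1$.

The following algorithm balances a common reservation against separate treatment of the pairs that exceed it. A similar balance underlies the square root bound for universal set cover of Jia et al. [11].

**Algorithm QUOTA.** When commodity $\ell$ arrives, let $i=i_\ell$, let $y^\ell$ be the vector of total demands of commodities $1,\dots,\ell$, and let $\lambda_\ell=\Phi(y^\ell)$. Route as much of $d_\ell$ as possible along $\bar g^i$, subject to the total amount routed along $\bar g^i$ so far being at most $\frac12\sqrt k\,\lambda_\ell\,\bar y_i$. Route the remainder along $g^i$.

The quotas never decrease, so the algorithm is well defined. All quantities it uses are solutions of convex flow problems.

**Theorem 3.2.** *For splittable demands on $k$ known pairs, QUOTA is $\sqrt k$-competitive for minimizing any gauge of the load. In particular, $\rho_\infty(k)\le\sqrt k$.*

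*Proof.* The offline optimum is $\lambda_K$. The flow routed within the quotas is at most $\frac12\sqrt k\,\lambda_K\sum_i\bar y_i\bar g^i$, so its gauge is at most $\frac12\sqrt k\,\lambda_K$.

Let $o_i$ be the total amount that pair $i$ routes as remainder. If $o_i>0$, let $\ell$ be the last commodity that contributes to it. The quota is exhausted at that moment, so $o_i=y_i^\ell-\frac12\sqrt k\,\lambda_\ell\bar y_i$. Using (4) and the inequality $\lambda-\alpha\lambda^2\le1/(4\alpha)$ for $\alpha>0$, we get

$$o_i\,\|g^i\|\le\lambda_\ell-\frac{\sqrt k\,\bar y_i}{2y_i^\ell}\,\lambda_\ell^2\le\frac{y_i^\ell}{2\sqrt k\,\bar y_i}\le\frac{y_i^K}{2\sqrt k\,\bar y_i}.$$

By (5), these terms add up to at most $\frac12\sqrt k\,\lambda_K$. Subadditivity gives $\|F\|\le\sqrt k\,\lambda_K$. $\square$

For general prices of order $r$, the function $C^{1/r}$ is not homogeneous. We therefore use a different gauge for each magnitude of the optimum.

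**Theorem 3.3.** *For splittable demands on $k$ known pairs and prices of order $r$, there is a deterministic $(4\sqrt k)^r$-competitive algorithm.*

*Proof.* For $j\in\mathbb Z$, define

$$\|F\|_j=\inf\{\lambda>0:\;C(F/\lambda)\le2^{jr}\}.$$

This is a gauge, because $C$ is convex, nondecreasing, and continuous, with $C(0)=0$.

Let $\mathrm{OPT}_\ell$ be the optimal cost for the first $\ell$ commodities. As long as $\mathrm{OPT}_\ell=0$, we use flows of cost zero. Afterwards, commodity $\ell$ belongs to phase $j$ if $2^{j-1}<\mathrm{OPT}_\ell^{1/r}\le2^j$. The commodities of phase $j$ are routed by a fresh run of QUOTA for the gauge $\|\cdot\|_j$. Let $G_j$ be their load.

The commodities of phase $j$ can be routed offline at cost at most $2^{jr}$, that is, with gauge at most 1. Theorem 3.2 gives $C(G_j/\sqrt k)\le2^{jr}$, and (3) gives $C(G_j)^{1/r}\le\sqrt k\,2^j$. If $J$ is the last phase, Lemma 2.1 yields

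$$C(F)^{1/r}\le\sqrt k\sum_{j\le J}2^j=4\sqrt k\cdot2^{J-1}<4\sqrt k\;\mathrm{OPT}(\sigma)^{1/r}.\qquad\square$$

Together with Proposition 3.1, this proves the upper bound in (2).

## 4. Lower Bounds for All Online Algorithms

We start from load balancing on a tree of nested machine sets, in the spirit of [4]. We group its jobs into few colors, in such a way that releasing a whole color instead of a single job does little harm to the offline solution. We then represent each color by one terminal pair.

### 4.1. Colored Trees

Let $q_1,\dots,q_K$ be positive integers. A *job of level $\ell$* is a word in $[q_1]\times\dots\times[q_\ell]$, and its *descendants* are the jobs that have it as a prefix. The jobs of each level are ordered lexicographically.

The *machines* are the words of length $K$. We denote their set by $\Lambda$ and their number by $m$. A job $h$ may be divided among the machines in the set $\Lambda_h$ of those with prefix $h$. Each level has a weight $w_\ell\in(0,1]$, and a job $h$ of level $\ell$ has *size* $w_\ell|\Lambda_h|$.

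A *colored tree* consists of these data and a partition of the jobs into nonempty color classes $H_1,\dots,H_k$, each contained in one level. We number the colors in order of nondecreasing level.

For $\ell\le\ell'$, let $\varphi(\ell,\ell')$ be the maximum, over all jobs $h$ of level $\ell$ and all colors $i$, of the fraction of the level $\ell'$ descendants of $h$ that have color $i$. In particular, $\varphi(\ell,\ell)=1$. The tree is *admissible* if

$$\sum_{\ell'=\ell}^K\varphi(\ell,\ell')\,w_{\ell'}\le1\qquad\text{for all }\ell\in[K]. \tag{6}$$

**Lemma 4.1.** *In an admissible colored tree, let $I$ contain at most one color of each level. Then the jobs with colors in $I$ can be divided among their machines so that every machine has load at most 1.*

*Proof.* We place these jobs in order of decreasing level. When a job $h$ of level $\ell$ is reached, the machines in $\Lambda_h$ hold only descendants of $h$. The total size of these descendants and $h$ itself is at most $|\Lambda_h|\sum_{\ell'\ge\ell}\varphi(\ell,\ell')w_{\ell'}\le|\Lambda_h|$. Hence $h$ fits. $\square$

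### 4.2. One Terminal Pair for Each Color

For a probability distribution $\mu$ on the arcs of a network with capacities $u$, we write

$$\mu[f]=\sum_{a\in A}\mu(a)\,\frac{f_a}{u_a}.$$

This quantity is linear in $f$ and is at most the congestion of $f$.

**Theorem 4.2.** *Let an admissible colored tree with $k$ colors and $m$ machines be given, and let $0<\varepsilon<\frac12$. There are an acyclic network with capacities, pairs $(s_i,t_i)$ and demands $\delta_i>0$ for $i\in[k]$, and probability distributions $\mu_S$ on the arcs for $S\in\Lambda$, with the following properties.*

*(a) If $I$ contains at most one color of each level, then the demands $\delta_i$, $i\in I$, can be routed together with congestion at most 1.*

*(b) If $h$ is a job of level $\ell$ and color $i$, then every $s_i$-$t_i$ flow $f$ of value $\delta_i$ satisfies*

$$\frac1{|\Lambda_h|}\sum_{S\in\Lambda_h}\mu_S[f]\ge(1-2\varepsilon)\,w_\ell .$$

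*The network has $(mk/\varepsilon)^{O(k^3)}$ nodes.*

*Proof.* All jobs of color $i$ have the same size, which we call $\omega_i$. Their machine sets are disjoint, so

$$|H_i|\,\omega_i\le m. \tag{7}$$

Put $M=\lceil mk/\varepsilon\rceil$ and $B_1=1$. For $i=1,\dots,k$, define

$$L_i=M^i,\qquad N_i=B_i\,|H_i|\,L_i,\qquad B_{i+1}=MN_i .$$

Then

$$B_j\ge MN_i\quad(i<j\le k+1),\qquad\qquad L_j\ge ML_i\quad(i<j\le k). \tag{8}$$

*Cells.* A cell is a copy of the following network. For each machine $S$ there is a *machine arc*, and these arcs have pairwise distinct endpoints. For each job $h$ there are two further nodes, $\mathrm{in}_h$ and $\mathrm{out}_h$. For each $S\in\Lambda_h$, one arc leads from $\mathrm{in}_h$ to the tail of the machine arc of $S$, and one leads from its head to $\mathrm{out}_h$. All arcs of a cell have capacity 1.

We take one cell for every index

$$x=(b_1,z_1,\dots,b_k,z_k,b_{k+1})\in X:=\prod_{i=1}^k\big([B_i]\times[L_i]\big)\times[B_{k+1}].$$

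Let $A_S$ be the set of the $|X|$ machine arcs of $S$.

*Tours.* The *stages* of color $i$ are the $N_i$ triples $(b,h,z)\in[B_i]\times H_i\times[L_i]$, in lexicographic order. A *tour* of color $i$ is specified by

- values $b_j\in[B_j]$ for $j<i$,
- values $z_j\in[L_j]$ for $j\in[k]\setminus\{i\}$, and
- starting values $\beta_j\in\{N_i+1,\dots,B_j\}$ for $i<j\le k+1$.

The tour makes one *stop* for each stage. If the $\nu$-th stage is $(b,h,z)$, then the $\nu$-th stop is the job $h$ in the cell with

$$(b_i,z_i)=(b,z),\qquad\qquad b_j=\beta_j-\nu\quad(i<j\le k+1),$$

and with all other coordinates as specified.

A job of color $i$ in a given cell is a stop of at most one tour. Indeed, the job and $(b_i,z_i)$ determine $\nu$, and the other coordinates then determine the tour.

The number of tours of color $i$ is

$$\tau_i=\frac{|X|}{B_iL_i}\prod_{j=i+1}^{k+1}\Big(1-\frac{N_i}{B_j}\Big).$$

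By (8), the product is at least $1-k/M\ge1-\varepsilon$. Hence

$$(1-\varepsilon)|X|\le\tau_iB_iL_i\le|X|. \tag{9}$$

*Links.* We add new nodes $s_i$ and $t_i$ for each color. For every tour of color $i$, we add the following arcs of capacity $\omega_i$, called *links of color $i$*:

- one from $s_i$ to the in-node of the first stop;
- one from the out-node of each stop to the in-node of the next stop;
- one from the out-node of the last stop to $t_i$.

We set $\delta_i=\tau_i\omega_i$. This completes the network.

The network is acyclic. Each cell is acyclic, every link between two stops decreases $b_{k+1}$, and no arc enters a source or leaves a destination. Since $B_{i+1}\le M^{i+2}B_i$, we have $|X|\le M^{O(k^3)}$. Each cell has $O(mk)$ nodes, and the size bound follows.

A link of color $i$ is a *switch* if it leaves a stop whose stage has $z=L_i$. Any other link between two stops joins two copies of the same job. Let $\Theta_i$ be the set of switches of color $i$. By (7) and (9), its total capacity is

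$$u(\Theta_i)=\tau_iB_i|H_i|\,\omega_i\le\frac{m|X|}{L_i}. \tag{10}$$

We define the probability distributions $\gamma$ and $\mu_S$ by

$$\gamma[f]=\frac1k\sum_{j=1}^k\frac{f(\Theta_j)}{u(\Theta_j)},\qquad\qquad\mu_S[f]=\frac1{1+\varepsilon}\Big(\frac{f(A_S)}{|X|}+\varepsilon\,\gamma[f]\Big).$$

Thus $\gamma$ picks a uniform color and then a uniform switch of that color, and $\mu_S$ is a mixture of $\gamma$ and the uniform distribution on $A_S$.

*Proof of (a).* For $i\in I$, send $\omega_i$ units along every tour of color $i$. At each stop, divide this flow among the machine arcs according to one fixed assignment from Lemma 4.1. No link carries more than its capacity. In each cell, every job with a color in $I$ is visited at most once and no other job is visited. Hence every arc of the cell carries at most 1.

*Proof of (b).* Fix $h$, $i$, $\ell$, and $f$ as in the statement. Links at the terminals of other pairs carry no flow of $f$, by flow conservation, and we disregard them.

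We give every node of every cell a *rank*, which is a triple. Ranks are compared lexicographically. In a cell with $(b_i,z_i)=(b,z)$, they are defined as follows.

- Both ends of the machine arc of $S$ have rank $(b,\bar S,z)$, where $\bar S$ is the prefix of $S$ of length $\ell$.
- If the job $g$ has level at least $\ell$, then $\mathrm{in}_g$ and $\mathrm{out}_g$ have rank $(b,\bar g,z)$, where $\bar g$ is the prefix of $g$ of length $\ell$.
- If $g$ has level less than $\ell$, then $\mathrm{in}_g$ has rank $(b,+\infty,z)$ and $\mathrm{out}_g$ has rank $(b,-\infty,z)$.

In particular, both nodes of a stop of color $i$ have the stage of that stop as their rank.

Now fix $(b,z)\in[B_i]\times[L_i]$. Let $U$ consist of $s_i$ and all nodes of rank less than $(b,h,z)$. At least $\delta_i$ units of $f$ leave $U$. We check which arcs can leave $U$.

1. An arc inside a cell does not increase the rank, so it does not leave $U$.
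2. A link of color $j<i$ decreases $b_i$. It therefore decreases the rank and does not leave $U$.
3. A link of color $j>i$ preserves $(b_i,z_i)$ and joins jobs of level at least $\ell$. If it is not a switch, it preserves the rank. If it is a switch, it can leave $U$ only if its cells have $b_i=b$.
4. The links of a tour of color $i$ pass through all stages in increasing order, and $(b,h,z)$ is one of these stages. Such a link leaves $U$ only if it enters a stop of stage $(b,h,z)$.

The flow on a link as in case 4 enters $\mathrm{in}_h$ in a cell with $(b_i,z_i)=(b,z)$. It must continue over machine arcs of machines in $\Lambda_h$ in the same cell. Let $A_S^{b,z}$ be the arcs of $A_S$ in cells with $(b_i,z_i)=(b,z)$. For $j>i$, let $\Theta_j^b$ be the switches of color $j$ that start in a cell with $b_i=b$. We have shown that

$$\delta_i\le\sum_{S\in\Lambda_h}f(A_S^{b,z})+\sum_{j>i}f(\Theta_j^b).$$

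We sum this over all $(b,z)$. Each machine arc is counted once, and each switch is counted $L_i$ times. With (9), this gives

$$(1-\varepsilon)|X|\,\omega_i\le B_iL_i\,\delta_i\le\sum_{S\in\Lambda_h}f(A_S)+L_i\sum_{j>i}f(\Theta_j). \tag{11}$$

By (8) and (10), $L_i\,u(\Theta_j)\le m|X|/M$ for $j>i$. The last term of (11) is therefore at most

$$\frac{m|X|}{M}\sum_{j>i}\frac{f(\Theta_j)}{u(\Theta_j)}\le\frac{mk}{M}\,|X|\,\gamma[f]\le\varepsilon\,|X|\,\gamma[f].$$

Divide (11) by $|X|\,|\Lambda_h|$ and use $\omega_i=w_\ell|\Lambda_h|$ and $|\Lambda_h|\ge1$. We obtain

$$(1-\varepsilon)\,w_\ell\le\frac1{|\Lambda_h|}\sum_{S\in\Lambda_h}\frac{f(A_S)}{|X|}+\varepsilon\,\gamma[f]=\frac{1+\varepsilon}{|\Lambda_h|}\sum_{S\in\Lambda_h}\mu_S[f].$$

Since $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$, property (b) follows. $\square$

Property (b) holds for all jobs of a color at once. Hence an algorithm gains nothing from knowing which of these jobs the adversary has in mind.

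For a machine $S$, let $S_\ell$ be its prefix of length $\ell$. Let $\sigma_S$ be the sequence of $K$ commodities in which $i_\ell$ is the color of $S_\ell$ and $d_\ell=\delta_{i_\ell}$. Put $W=w_1+\dots+w_K$.

**Lemma 4.3.** *In the network of Theorem 4.2, every $\sigma_S$ can be routed offline with congestion at most 1. If $S$ is uniformly random, the final load $F$ of any online algorithm on $\sigma_S$ satisfies*

$$\mathbb E\,\mu_S[F]\ge(1-2\varepsilon)\,W .$$

*Proof.* The first claim is property (a). For the second, fix the random choices of the algorithm, which are independent of $S$. The first $\ell$ commodities are determined by $S_\ell$, and so is $f^\ell$. Given $S_\ell=h$, the machine $S$ is uniform in $\Lambda_h$. Property (b) gives

$$\mathbb E\big(\mu_S[f^\ell]\;\big|\;S_\ell=h\big)\ge(1-2\varepsilon)\,w_\ell .$$

Take expectations and sum over $\ell$. $\square$

### 4.3. Congestion and Polynomial Price Functions

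It remains to find admissible trees with large $W$ and few colors.

**Theorem 4.4.** *Let $K$ be a positive integer and $c<(K+1)/2$. There is an acyclic network with $K(K+1)/2$ pairs on which no randomized online algorithm is $c$-competitive for congestion. Consequently, $\rho_\infty(k)\ge\sqrt{k/2}-\frac14$ for all $k$.*

*Proof.* Take $q_\ell=\ell$ and $w_\ell=\ell/K$. Color each job by its level and its last letter. This uses $K(K+1)/2$ colors, and $\varphi(\ell,\ell')=1/\ell'$ for $\ell'>\ell$. The left hand side of (6) equals

$$\frac\ell K+\sum_{\ell'=\ell+1}^K\frac1{\ell'}\cdot\frac{\ell'}K=1,$$

so the tree is admissible. Moreover, $W=(K+1)/2$.

Choose $\varepsilon$ with $(1-2\varepsilon)W>c$. By Lemma 4.3, every online algorithm has expected congestion greater than $c$ on some $\sigma_S$, while $\mathrm{OPT}(\sigma_S)\le1$.

For general $k$, take the largest $K$ with $K(K+1)/2\le k$. Then $(K+\frac32)^2>(K+1)(K+2)>2k$, and so $(K+1)/2>\sqrt{k/2}-\frac14$. $\square$

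With prices, all machines contribute to the offline cost, so we also need the number of machines to be small. We use a binary tree and let each color record several letters.

**Theorem 4.5.** *For all $k\ge1$ and $r\ge2$,*

$$\rho_r(k)^{1/r}\ge\tfrac1{12}\min\{r,\sqrt k\}.$$

*This holds for randomized algorithms on acyclic networks in which every price is a nonnegative multiple of $z^{r-1}$.*

*Proof.* Let $K$ be the power of two with $K\le\min\{r,\sqrt k\}<2K$. Take $q_\ell=2$ and $w_\ell=\frac13$ for all $\ell\in[K]$. Color a job of level $\ell$ by its level and its last $\min\{\ell,\log_2K\}$ letters. This uses at most $K^2\le k$ colors.

A descendant $j$ levels below a given job has $j$ free letters, and its color fixes $\min\{j,\log_2K\}$ of them. Thus $\varphi(\ell,\ell+j)\le2^{-j}+1/K$. The left hand side of (6) is at most

$$\frac13\Big(1+\sum_{j=1}^{K}\big(2^{-j}+\tfrac1K\big)\Big)\le1 .$$

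So the tree is admissible, with $W=K/3$ and $m=2^K\le2^r$.

In the network of Theorem 4.2, set $p_a(z)=r\,z^{r-1}u_a^{-r}\sum_{S\in\Lambda}\mu_S(a)$. Then

$$C(F)=\sum_{S\in\Lambda}\sum_{a\in A}\mu_S(a)\Big(\frac{F_a}{u_a}\Big)^r .$$

A load of congestion at most 1 costs at most $m$. Hence $\mathrm{OPT}(\sigma_S)\le2^r$ for every $S$.

Now let $S$ be uniformly random, and let $F$ be the load of an online algorithm on $\sigma_S$. We keep only the summand of $C(F)$ that belongs to $S$. Jensen's inequality and Lemma 4.3 give

$$\mathbb E\,C(F)\ge\mathbb E\big(\mu_S[F]^r\big)\ge\big((1-2\varepsilon)K/3\big)^r .$$

Letting $\varepsilon$ tend to zero yields $\rho_r(k)^{1/r}\ge K/6>\frac1{12}\min\{r,\sqrt k\}$. $\square$

This completes the proofs of (1) and (2).

**Remark 4.6.** For fixed $\varepsilon$, the networks in the proof of Theorem 4.4 have $2^{O(k^4)}$ nodes. Their size cannot be polynomial in $k$: by the $O(\log n)$ bound of [1], a ratio of order $\sqrt k$ requires $2^{\Omega(\sqrt k)}$ nodes.

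**Remark 4.7.** Theorems 3.2 and 3.3 depend on the pairs being known. Take the binary tree with $w_\ell=\frac12$ and give every job its own color, which is essentially the construction of [4]. This tree is admissible, and each $\sigma_S$ uses only $K$ of its pairs. Suppose an algorithm is told only that at most $k$ pairs will occur. The proofs above, with $K=k$ and $K=\min\{r,k\}$ respectively, show that its ratio is at least $k/2$ for congestion and at least $(\min\{r,k\}/4)^r$ for prices of order $r$.

## 5. Unsplittable Routings

Suppose now that both the algorithm and the offline solution must route each commodity on a single path. The lower bounds remain valid.

**Proposition 5.1.** *The lower bounds of Theorems 4.4 and 4.5 also hold for unsplittable routings, even if all commodities have the same demand.*

*Proof.* In both trees, all weights are multiples of $1/Q$ for an integer $Q$, namely $Q=K$ and $Q=3$, respectively. The assignment in Lemma 4.1 can then be chosen in multiples of $1/Q$. Hence the offline flow of each pair in Theorem 4.2(a) decomposes into paths of value $1/Q$.

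Replace each commodity of $\sigma_S$ with demand $\delta_i$ by $Q\delta_i$ consecutive commodities with demand $1/Q$. The offline bounds are now attained by unsplittable routings. The proof of Lemma 4.3 applies with $f^\ell$ equal to the total flow of the $\ell$-th group, and the rest of the argument is unchanged. $\square$

## 6. Final Comments and Future Research

For congestion, the bounds in (1) differ asymptotically by a factor of $\sqrt2$, and we do not know the exact constant. The bounds in (2) determine the ratio up to a factor $2^{O(r)}$. They describe its joint growth in $k$ and $r$, but give no new information for affine prices. Our upper bounds are proved only for splittable demands.

Two structural questions also remain open. The construction in Theorem 4.2 gives each pair its own source and its own destination. We do not know whether ratio $O(\log k)$ is possible for congestion when all pairs share a source. Similarly, if demands may occur between any two of $T$ known terminals, our results place the ratio for congestion between $\Omega(\sqrt T)$ and $T$, and the correct order is unknown.
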